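# Feedback Increases the Capacity of the $q$-ary Ising Channel by $\Theta(1/q)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constant factors, how much feedback adds to the capacity of the Ising channel with $q$ letters. The gain is positive for every $q\ge2$ and is of order $1/q$. Both capacities equal $\frac34\log_2q-0.322\ldots+O(1/q)$ bits. The large-alphabet analysis extends to the channel that outputs a uniformly chosen one of its last $m\ge2$ inputs. When $q/m$ exceeds an absolute constant, we find both capacities of this channel to within $O(m/q)$ and show that the feedback gain is of order $m/q$, with constants independent of $m$.

## I. Introduction

The Ising channel of Berger and Bonomi [1] outputs its current or its previous input with equal probability. Elishco and Permuter [2] found its feedback capacity for two letters. Aharoni, Sabag and Permuter [3] solved the ternary case with the help of reinforcement learning, and gave a retransmission scheme for any alphabet size $q$. In [4], they showed that this scheme is optimal for $q\le8$. For large $q$, they placed the feedback capacity between $\frac34\log(q/2)$ and $\frac34\log q$.

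We ask how much any feedback scheme can gain over coding without feedback. For $q=2$ the gain is positive, by [2] and the upper bound in [5]. We are not aware of an earlier proof that it is positive for any $q\ge3$.

We show that the gain is $\Theta(1/q)$ over the whole range $q\ge2$. The proof does not require a formula for either capacity to that precision. For large $q$, we show that an optimal input without feedback must suppress a certain output pattern, which an encoder with feedback can produce cheaply. This argument works uniformly for a window of any length $m$, provided that $q/m$ is large. A separate argument, based on long alternating inputs, shows that for the original channel the gain is positive for every $q$.

Some ingredients have precedents. The factor $3/4$ was obtained in [4] by revealing the delays to the receiver; we reveal only which outputs come from the same input. Bounding feedback capacity through a test distribution and a Bellman equation is the duality method used in [4], [8]. Our evaluation of the long-window constant uses the random-order entropy argument of Radhakrishnan [9], and the limiting factor $1-1/e$ is familiar from sampling models of DNA storage [7].

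The closest long-memory result is due to Chen and Sakai [6], who studied the analogous extension of the trapdoor channel. They found the order of both capacities when the memory is large and at least comparable to the alphabet, without separating the two.

Section II defines the problem and Section III states the results. Section IV bounds the capacities. Section V studies optimal inputs without feedback, and Section VI improves them using feedback. Section VII treats every alphabet size, Section VIII evaluates the constant term, and Section IX concludes.

## II. Notation and Problem Definition

### A. Notation

Logarithms are natural, and intervals of indices contain only integers. A letter without a subscript, such as $Y$, denotes a whole sequence in a block of length $n$.

The symbols $O(\cdot)$ and $\Theta(\cdot)$ hide absolute constants. The term $o(n)$ refers to $n\to\infty$ with all other parameters fixed, and bounds such as $O(mn/q)$ are asserted for sufficiently large $n$. Indices within $O(m)$ of the ends of the block contribute $o(n)$ throughout, and we do not treat them separately.

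### B. The Ising channel with window $m$

Let $q,m\ge2$. The inputs and outputs take values in an alphabet of size $q$, and
$$Y_t=X_{J_t},\qquad J_t\text{ uniform on }(t-m,t].$$
The $J_t$ are independent. The inputs with nonpositive indices form a fixed, known initial state. The channel of [3] is the case $m=2$.

We call an input index $i$ a *source*, and say that it is *drawn* at time $t$ if $J_t=i$. This can happen only during its *lifetime* $[i,i+m)$. The number $K_i$ of its draws is Binomial$(m,1/m)$, so it is drawn at least once with probability
$$\alpha_m=1-(1-1/m)^m .$$

The times at which one source is drawn form a *cluster*, and the first of them is its *start*. Let $\Pi$ be the partition of $[1,n]$ into clusters, without their source labels, and let $\mathcal S$ be the set of starts. Then $\mathbb E|\mathcal S|=\alpha_mn+o(n)$. Define
$$\kappa_m=\lim_{n\to\infty}\frac1nH(J|\Pi)=\log m-\lim_{n\to\infty}\frac1nH(\Pi).$$
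The limit exists because, apart from the boundary, $\Pi$ is equivalent to the stationary finite-valued process that records the time since the previous draw of the same source (zero if there is none). It does not depend on $q$.

### C. Capacities

An encoder has private randomness $U$, independent of $J$, and sends $X_t=f_t(U,Y^{t-1})$. Let $u_t$ be the empirical distribution of the window $(X_{t-m+1},\dots,X_t)$. Then
$$I(U;Y)=H(Y)-\sum_{t=1}^n\mathbb E\,H(u_t).\tag{1}$$
The feedback capacity is $C_{\rm fb}=\lim\frac1n\max I(U;Y)$ [11]. The capacity $C$ is the same limit over encoders that ignore the outputs, for which we may take $U=X$ [10, Ch. 4–5].

## III. Main Results

The first theorem concerns the channel of [3].

**Theorem 1.** *Let $m=2$. There are absolute constants $c_1,c_2>0$ such that, for every $q\ge2$,*
$$\frac{c_1}{q}\le C_{\rm fb}-C\le\frac{c_2}{q}.$$
*Both capacities equal $\frac34\log q-\kappa_2+O(1/q)$.*

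For large $q$, this follows from the next two theorems, which hold for every window length.

**Theorem 2.** *There is an absolute constant $A$ such that, for all $m\ge2$ and $q\ge2m-1$,*
$$\alpha_m\log(q-2m+2)-\kappa_m\le C\le C_{\rm fb}\le\alpha_m\log(q+Am)-\kappa_m .$$

**Theorem 3.** *There is an absolute constant $A'$ such that, for all $m\ge2$ and $q\ge A'm$,*
$$C_{\rm fb}-C=\Theta(m/q).$$

The constant term can be evaluated for the shortest window and for long windows.

**Theorem 4.** *We have*
$$\kappa_2=\sum_{k\ge2}\frac{k\log k}{2^{k+3}}\approx0.2233,$$
$$\lim_{m\to\infty}(\alpha_m\log m-\kappa_m)=\int_0^1\frac{1-e^{-x}}x\,dx-\frac1e\approx0.4287 .$$

**Remark 1.** The rate of the retransmission scheme in [3, Thm. 4] is at most $\frac23\log q$. By Theorems 2 and 4, it is exceeded without any feedback for all $q\ge29$.

**Remark 2.** If $m\to\infty$ and $q/m\to\infty$, both capacities equal $\alpha_m\log(q/m)+0.4287\ldots+o(1)$.

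The lower bound in Theorem 3 is obtained with the following encoder, where $\epsilon\in(0,\frac12)$ is a small constant. Its inputs and outputs are denoted by $X'$ and $Y'$. It uses only outputs that are at least $m$ steps old.

**Initialization:**
- Draw $X$ from an input law that maximizes $I(X;Y)$ without feedback. Store it as the *working sequence*.
- For each $i>2m$, draw an independent *pointer* $P_i$. It equals each $s\in(i-2m,i-m]$ with probability $\epsilon/q$, and is empty otherwise.

**Encoder at time $i$:**
1. Call $s\in(i-2m,i-m]$ *admissible* if each of the letters $X_i$ and $Y'_s$ occurs exactly once in the working sequence within distance $6m$ of $i$.
2. If $P_i=s$ is admissible, overwrite entry $i$ with $Y'_s$. In this case $i$ is called a *copy*, and $J_s$ is its *parent*.
3. Transmit entry $i$.

For $m=2$, the encoder occasionally creates three equal consecutive outputs. An optimal input without feedback produces this pattern with frequency only $o(1/q)$, and this difference is the source of the gain.

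## IV. Bounds on the Capacities

In this section, we prove Theorem 2.

### A. Lower bound

Choose each input uniformly among the letters absent from the previous $2m-2$ inputs. Two times less than $m$ apart have sources at most $2m-2$ apart. They therefore show the same letter exactly when they have the same source. Hence $Y$ determines $\Pi$, apart from the boundary, and
$$H(Y)\ge H(\Pi)+H(Y|J)-o(n).$$
Given all earlier inputs, each input has entropy at least $\log(q-2m+2)$. Thus $H(Y|J)\ge\alpha_mn\log(q-2m+2)-o(n)$. Since $H(u_t)\le\log m$, the lower bound follows from (1).

### B. Upper bound

Fix any feedback encoder. Let $\mu_t$ be the number of occurrences of $Y_t$ in the window at time $t$. The pair $(U,Y)$ determines $X$. Given also $\Pi$, the cluster starting at $t$ has at most $\mu_t$ possible sources. Therefore,
$$H(Y,\Pi|U)=H(J)-H(J|U,Y,\Pi)\ge n\log m-\mathbb E\sum_{t\in\mathcal S}\log\mu_t.\tag{2}$$
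For any conditional sub-probability law $Q(y|\pi)$, the inequality $I(U;Y)\le I(U;Y,\Pi)$ gives
$$I(U;Y)\le\Phi(Q):=H(\Pi)-\mathbb E\log Q(Y|\Pi)-H(Y,\Pi|U).\tag{3}$$

Fix an integer $\rho\ge2$. Let $k_t(a)$ be the number of starts in $(t-\rho m,t)$ that show the letter $a$. Put
$$k_t=k_t(Y_t),\qquad R_j=\mathbb E\,\#\{t\in\mathcal S:k_t\ge j\}.$$
Let $d_i$ be the distance from source $i$ back to the nearest source with the same letter, with $d_i=\infty$ if there is none.

Repeating a letter reduces the noise entropy. The next lemma shows that such repetitions become visible at the output, even when they are chosen adaptively.

**Lemma 1.** *For every feedback encoder,*
$$\mathbb E\sum_{t\in\mathcal S}\log\frac{\mu_t}{1+k_t}\le112R_1+o(n).$$

*Proof.* Put $\omega_i=(1-d_i/m)^+$ and $\bar\omega=\mathbb E\sum_i\omega_i$. Starts with $\mu_t=1$ contribute at most zero.

Each pair $(i-d_i,i)$ lies in $m\omega_i$ windows, and a letter occurring twice in a window is output with probability $2/m$. So starts with $\mu_t=2$ contribute at most $2\bar\omega$.

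For the remaining starts, cut time into blocks of length $m$, and fix a block and a letter. Suppose that the block has $r\ge1$ starts with this letter and with $\mu_t\ge3$, and let $M$ be the largest of their $\mu_t$. The $l$th of them has $k_t\ge l-1$, so together they contribute at most $\log(M^r/r!)\le M$.

In a window with $M$ occurrences of the letter, at most one gap between consecutive occurrences exceeds $m/2$. Thus at least $M-2\ge M/3$ of these sources have $\omega_i\ge\frac12$. Each lifetime meets at most two blocks, so all starts with $\mu_t\ge3$ contribute at most $12\bar\omega$.

It remains to show that $R_1\ge\bar\omega/8-o(n)$. Condition on $(U,J^{i-1})$, which determines $d_i$, and suppose that $d_i<m$. Source $i-d_i$ is drawn at some time $t\ge i$ with probability
$$1-(1-1/m)^{m\omega_i}\ge\omega_i/2 .$$
Given the first such time, each of the other $m-1$ times in $[i,i+m)$ draws $i$ independently with probability at least $1/m$. So $i$ is then drawn with probability at least $\frac12$.

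If both sources are drawn, their starts are less than $2m$ apart, and the later one has $k_t\ge1$. Each source belongs to at most two pairs $(i-d_i,i)$, which proves the claim. ∎

Put $B=2e^{113}$. Let $Q_\rho$ give the letter $a$ at a start $t$ the weight
$$\frac{1+Bk_t(a)}{q+\rho Bm},$$
and repeat that letter on the rest of the cluster. These weights sum to at most one. For $k\ge1$ we have $\log(1+Bk)\ge\log(1+k)+113$. Hence (2) and Lemma 1 give
$$\Phi(Q_\rho)\le n\big(\alpha_m\log(q+\rho Bm)-\kappa_m\big)-R_1+o(n).\tag{4}$$
Taking $\rho=2$ proves Theorem 2. ∎

## V. Optimal Inputs without Feedback

Put $\eta=m/q\le\frac14$ and $\ell=\lfloor2m/3\rfloor$. Let $X$ maximize $I(X;Y)$ without feedback. It is independent of $J$, and by Section IV-A,
$$I(X;Y)\ge n(\alpha_m\log q-\kappa_m)-O(\eta n).\tag{5}$$

**Lemma 2.** *This input satisfies*
$$\mathbb E\,\#\{i:d_i\le12m\}=O(\eta n),\tag{6}$$
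$$\mathbb E\,\#\{i:d_i<m+\ell\}=O\!\left(\frac{\eta n}{\log(1/\eta)}\right).\tag{7}$$

The reason for (7) is that two nearby sources with the same letter can imitate a single source, which wastes about $\log(1/\eta)$ nats. The proof occupies the rest of this section.

### A. Pairs and triples

Any three distinct sources are all drawn with probability at least an absolute constant $p_0>0$. To see this, let $F$ be the product of their numbers of draws. For $m\ge3$ we have $\mathbb EF\ge m(m-1)(m-2)/m^3\ge2/9$, and for $m=2$ we have $\mathbb EF\ge1/4$. Hölder's inequality gives $\mathbb EF^2\le\mathbb EK_i^6=O(1)$. Finally, $\Pr(F>0)\ge(\mathbb EF)^2/\mathbb EF^2$.

Take $\rho=14$. By (3)–(5), $R_1=O(\eta n)$. If $d_i\le12m$ and both $i$ and $i-d_i$ are drawn, then the later start has $k_t\ge1$. The left side of (6) is therefore at most $2R_1/p_0+o(n)$, which proves (6).

Call a source *crowded* if at least two of the preceding $12m$ sources carry its letter. The same argument, applied to three consecutive occurrences of a letter, bounds the expected number of crowded sources by $3R_2/p_0+o(n)$.

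To bound $R_2$, modify $Q_{14}$. Divide the numerator by $\eta$ whenever $k_t(a)\ge2$, and add to the denominator
$$\frac{2B}\eta\sum_ak_t(a)\mathbf 1\{k_t(a)\ge2\}.$$
The result $Q'$ is again a sub-probability law. The sum over $a$ is at most twice the number of starts $s\in(t-14m,t)$ with $k_s\ge1$. Using $\log(1+x)\le x$ and $\eta q=m$, we obtain
$$\Phi(Q')\le\Phi(Q_{14})-R_2\log(1/\eta)+56BR_1 .$$
By (3)–(5), the expected number of crowded sources is $O(\eta n/\log(1/\eta))$.

### B. Merging isolated pairs

Call $(j,i)$ a *twin* if $j=i-d_i$, $d_i<m+\ell$, and no third source within distance $6m$ of $i$ carries their letter. If $d_i<m+\ell$ and the pair is not a twin, then either $i$ or the next occurrence of its letter is crowded. It thus suffices to bound the expected number $W$ of twins. By (6), $W=O(\eta n)$.

Give each twin an independent *label* $\zeta$, uniform on $(i-m,i]$. Declare the twin *merged* if:

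1. $j$ and $i$ are each drawn exactly once, at times $s$ and $t$, respectively;
2. $s,t\in[\zeta,\zeta+m)$, and $\zeta$ is drawn at no time outside $\{s,t\}$;
3. no other twin has the label $\zeta$.

We claim that, given $X$, each twin is merged with probability at least an absolute constant. Given $J$ and $\zeta$, condition 3 has probability at least $(1-1/m)^{m-1}\ge1/e$. For conditions 1 and 2, we distinguish two cases.

*Case $m\ge24$.* Take $\zeta$ between $(i+j)/2-m/12$ and $(i+j)/2$. Its lifetime shares at least $m/12$ times with that of $j$, and also with that of $i$. This gives at least $(m/24)^3$ choices of $(\zeta,s,t)$ with $s\ne t$. The corresponding events are disjoint, and each has probability at least $m^{-3}(1-3/m)^{3m}$.

*Case $m<24$.* It suffices to exhibit one local configuration. If $i-j<m$, take $J_r=r$ at all nearby times and $\zeta=j$. Otherwise, take $J_r=r-m+1$ for $r<j+m$, $J_r=r$ for $r\ge j+m$, and $\zeta=j+m-1$.

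Thus, if $G$ is the expected number of merged twins, then $W=O(G)+o(n)$.

### C. The cost of a merge

Form $\tilde J$ from $J$ by setting $\tilde J_s=\tilde J_t=\zeta$ for every merged twin. Its partition $\tilde\Pi$ is obtained from $\Pi$ by joining each such pair of singletons. Since $\tilde J_r\in(r-m,r]$ for every $r$, we have $H(\tilde J)\le n\log m$. We bound the three terms in
$$I(X;Y)\le H(\tilde\Pi)-\mathbb E\log Q_2(Y|\tilde\Pi)-H(Y,\tilde\Pi|X).\tag{8}$$

Let $Z$ list the labels. Let $\Xi$ record which twins are merged, together with their times $(s,t)$. Then
$$H(\Xi|X)\le W\log2+2G\log m .$$
The pair $(J,Z)$ is determined by $X$, $\Xi$, $\tilde J$ and the labels of the unmerged twins. Also, $\tilde\Pi$ is a function of $(\Pi,\Xi)$. Hence
$$\begin{aligned}H(J|\Pi)+W\log m&=H(J,Z|X,\Pi)\\&\le H(\Xi|X)+H(\tilde J|\tilde\Pi)+(W-G)\log m .\end{aligned}$$
Since $H(\tilde J|\tilde\Pi)\le n\log m-H(\tilde\Pi)$, it follows that
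$$H(\tilde\Pi)\le H(\Pi)+G\log m+W\log2 .$$

For the second term, the counts $k_t$ are taken with $\rho=2$. Every other output showing the letter of a merged twin is more than $3m$ away from $s$ and $t$. So a merge removes one start whose count is $1$, and changes no other factor of $Q_2$. Therefore,
$$-\mathbb E\log Q_2(Y|\tilde\Pi)=-\mathbb E\log Q_2(Y|\Pi)-G\log\frac{q+2Bm}{1+B}.$$

For the third term, $s$ and $t$ are the only times in $[j,i+m)$ showing that letter. So $\Pi$ can be recovered from $(X,Y,\tilde\Pi)$ and one bit per twin, and
$$H(Y,\tilde\Pi|X)\ge H(Y,\Pi|X)-W\log2 .$$

Substituting in (8) gives
$$I(X;Y)\le\Phi(Q_2)-G\log(1/\eta)+O(W).$$
By (4) and (5), $G\log(1/\eta)=O(\eta n)$. This proves (7). ∎

## VI. Analysis of the Feedback Encoder

In this section, we prove Theorem 3. Its upper bound follows from Theorem 2. For the lower bound, we run the encoder of Section III and the unmodified input $X$ with the same $J$. None of the hidden constants below depends on $\epsilon$.

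### A. Properties of copies

The parent of a copy $i$ lies in $(i-3m,i-m]$. Admissibility has four consequences.

**(a)** An overwrite changes no window entropy $H(u_t)$. Indeed, the old and new letters are absent from all other positions at distance less than $m$. By (1), the gain in mutual information is exactly $H(Y')-H(Y)$.

**(b)** If $p$ is a copy, then $X_i\ne X'_p$ for $p<i\le p+6m$.

**(c)** A parent is never a copy, since its own parent would be a second occurrence of the letter within distance $6m$.

**(d)** A copy $i$ and its parent are the only sources in $(i-4m,i+2m)$ that carry the letter $X'_i$ in $X'$. Earlier sources and later unmodified sources are excluded by admissibility at $i$. A later copy is excluded because it would see two occurrences.

Most pairs $(i,s)$ are admissible. Call a source *repeated* if its letter occurs in $X$ at another source within distance $12m$. Suppose that $i$ is not repeated, and that $J_s$ is not repeated, not a copy and not a parent. Then $s$ is admissible at $i$, by (b) and (c).

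By (6), the expected number of repeated sources is $O(\eta n)$, and so is the expected number of their draws. Copies are drawn at most $\epsilon\eta n$ times in expectation. Since $\mathbb EK_{J_s}\le2$ and the pointers are independent of $J$, parents are drawn at most $2\epsilon\eta n$ times in expectation. Consequently,
$$\mathbb E\,\#\{(i,s):s\in(i-2m,i-m]\text{ is not admissible at }i\}=O(\eta mn).\tag{9}$$

### B. Echoes and chains

Call a time $t$ an *echo* if $Y'_t=Y'_s$ for some $s\in(t-3m,t-m]$. Call it a *chain* if there are $s<r<t$ with
$$Y'_s=Y'_r=Y'_t,\qquad t-s\ge m,\qquad r-s\le\ell,\qquad t-r\le\ell .$$
Every chain is an echo, and both sets of times are determined by $Y'$.

Define $d'_i$ from $X'$ as $d_i$ was defined from $X$, and let $i=J_t$. At an echo, $J_s\le t-m<i$, so $d'_i\le4m$. At a chain, $d'_i<m+\ell$. Indeed, if $J_r<i$, then $i-J_r\le t-r+m-1$. Otherwise $r\ge i$, and $i-J_s\le r-s+m-1$.

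The value $d'_i$ is fixed before source $i$ can be drawn, and the expected number of its draws is one. Moreover, if $i$ is not a copy and $d'_i\le4m$, then $d_i\le d'_i$ by (b). Lemma 2 therefore gives
$$\mathbb E\,\#\text{echoes}=O(\eta n),\qquad\mathbb E\,\#\text{chains}\le\epsilon\eta n+O\!\left(\frac{\eta n}{\log(1/\eta)}\right).\tag{10}$$

Let $\mathcal M$ be the set of pairs $(t,s)$ in which $t$ is the start of a drawn copy and $s$ is its pointer. Each such $t$ is an echo. Put $N=\mathbb E|\mathcal M|$, and let $N_1$ be the expected number of these pairs for which $t$ is a chain.

To bound $N_1$ from below, put $g=\lfloor m/12\rfloor$. Fix $i$ and one of the $g+1\ge m/12$ times $s\in[i-m-g,i-m]$. The interval $\mathcal I=[i+g-\ell,s+\ell]$ lies in $(s,i)$, and its size is at least
$$2\ell-m-2g+1\ge\frac{m-1}3-2g\ge\frac m{12}.$$
Consider the following three events:

- $J_s>s+\ell-m$, so that $\mathcal I$ lies in the lifetime of $J_s$;
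- $J_s$ is drawn again in $\mathcal I$;
- $i$ is drawn in $[i,i+g]$.

They occur together with probability at least $\frac13(1-e^{-1/12})^2$. If, in addition, $s$ is admissible and $P_i=s$, then the start of $i$ is a chain. The pointer $P_i$ is independent of $(X,J,P^{i-1})$, which determines all the other conditions. By (9), for sufficiently small $\eta$,
$$N_1\ge c\,\epsilon\eta n\tag{11}$$
with an absolute constant $c>0$.

### C. The entropy gain

Given $J$, the set $\mathcal M$ specifies which pointer, if any, was used at each drawn source. Given $(X,J,P^{i-1})$, each admissible pointer at $i$ is used with probability $\epsilon/q$. The chain rule gives $H(\mathcal M|X,J)\ge N\log(q/\epsilon)$. Since $Y$ is a function of $(X,J)$,
$$H(Y,\mathcal M)\ge H(Y)+N\log(q/\epsilon).$$

By (d), the cluster of a copy with start $t$ consists of the times in $[t,t+m)$ that show $Y'_t$. So $Y$ can be recovered from $Y'$, $\mathcal M$ and one overwritten letter for each element of $\mathcal M$. Thus
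$$H(Y,\mathcal M)\le H(Y')+H(\mathcal M|Y')+N\log q,$$
and hence
$$H(Y')-H(Y)\ge N\log(1/\epsilon)-H(\mathcal M|Y').\tag{12}$$

We describe $\mathcal M$ given $Y'$ in two steps. For the starts, use the law that independently selects each chain with probability $\frac12$ and each other echo with probability $\epsilon$. The expected cost is at most
$$(N-N_1)\log(1/\epsilon)+(\log2)\,\mathbb E\,\#\text{chains}+2\epsilon\,\mathbb E\,\#\text{echoes}.$$
The pointer belonging to $t$ is one of the times in $(t-3m,t-m]$ that show $Y'_t$. By (d), these are all draws of the parent. So the expected cost of the pointers is at most
$$\sum_{i,s}\frac\epsilon q\,\mathbb E\log K_{J_s}\le\epsilon\eta n .$$

Combining these costs with (10)–(12), we obtain
$$H(Y')-H(Y)\ge\eta n\left[c\,\epsilon\log\frac1\epsilon-O(\epsilon)-O\!\left(\frac1{\log(1/\eta)}\right)\right].$$
Fix $\epsilon$ so small that the first two terms sum to at least $2\epsilon$. For all sufficiently small $\eta$, the bracket is then at least $\epsilon$. By (a), $C_{\rm fb}-C\ge\epsilon m/q$. ∎

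## VII. A Strict Gain for Every Alphabet

In this section $m=2$, and the state is the previous input. Theorems 2 and 3 imply Theorem 1 for all but finitely many $q$. It remains to show that $C_{\rm fb}>C$ for each fixed $q\ge2$.

### A. A test distribution with bounded relative values

Let $\Gamma_r$ be the maximum of $I(U;Y^r)$ with feedback. By symmetry, it does not depend on the initial state. Also, $0\le\Gamma_r-\Gamma_{r-1}\le\log q$.

Let $P_{\sigma,s}$ be the output law of a deterministic feedback strategy $\sigma$ started in state $s$. Regard $\sigma$ as the input of a finite memoryless channel. Then every law $T$ on $r$ outputs satisfies $\max_\sigma D(P_{\sigma,s}\|T)\ge\Gamma_r$, with equality for the optimal output law $T^*_{r,s}$ [10, Sec. 4.5]. This law has full support, since every output word is possible.

For a law $T$ on $n$ outputs, an output prefix $v$, and $r=n-|v|$, define
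$$V(v,s)=\max_\sigma D\big(P_{\sigma,s}\|T(\cdot|v)\big)-\Gamma_r\ge0 .$$
With $\psi(v,y,x)=-\log T(y|v)+V(vy,x)\ge0$, the Bellman equation is
$$V(v,s)+\Gamma_r-\Gamma_{r-1}=\max_x\left\{\frac{\psi(v,s,x)+\psi(v,x,x)}2-\mathbf 1\{x\ne s\}\log2\right\}.\tag{13}$$

**Lemma 3.** *Let $\beta=4\log q+2\log2$, and let $x_0$ be the initial state. For every $n$ there is a law $T$ such that $V(\emptyset,x_0)=0$ and, for all $v,s,y$,*
$$T(y|v)\ge e^{-\beta},\qquad V(v,s)\le2\beta .$$

*Proof.* Start from $T^*_{n,x_0}$ and visit the prefixes in order of increasing length. Whenever $\min_sV(v,s)>\log q$, replace the conditional law of the entire future after $v$ by $\frac1q\sum_sT^*_{r,s}$. This lowers every $V(v,s)$ to at most $\log q$. By (13), it increases no value at a shorter prefix. At the end, $V(\emptyset,x_0)=0$ and $\min_sV(v,s)\le\log q$ for every $v$.

Applying (13) at a minimizing $s$ gives $\psi(v,x,x)\le\beta$ for all $x$. In particular, $T(x|v)\ge e^{-\beta}$. For arbitrary $s$, (13) now gives
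$$V(v,s)\le\beta+\tfrac12\max_xV(vs,x).$$
Since $V=0$ at length $n$, backward induction yields $V\le2\beta$. ∎

### B. Long alternations are wasteful

An input that alternates between two letters $a\ne b$ produces independent uniform outputs in $\{a,b\}$. We show that, with feedback, the same output law can be produced with less noise entropy.

Fix an integer $k$, and put $L=k^2$ and $\delta=1/(2k)$. Start with a uniform state in $\{a,b\}$, and let $z$ be the posterior probability of state $a$ given the outputs. While $0<z<1$, repeat the state with probability $\delta/z$ if it is $a$, and with probability $\delta/(1-z)$ if it is $b$. In all other cases, send the other letter.

While $0<z<1$, the two possible repetitions each have probability $\delta$ given the past outputs. So the next output is uniform, and Bayes' rule updates $z$ to $1-z\pm\delta$, with equally likely signs. In particular, $z$ remains a multiple of $\delta$, and the rule is well defined. Once $z\in\{0,1\}$, the input alternates and the outputs remain uniform.

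The quantity $\mathbb E(z-\frac12)^2$ grows by at most $\delta^2$ per step. After $j$ steps, therefore, $\Pr(z\in\{0,1\})\le j/L$. The expected number of repetitions in $L$ steps is at least
$$2\delta\sum_{j=0}^{L-1}(1-j/L)\ge k/2 .$$

Take $T$ from Lemma 3. Let $\Delta(v)$ be the divergence of the uniform law on $\{a,b\}^L$ from the law under $T$ of the next $L$ outputs after $v$. Iterating (13) along the strategy above gives
$$\Delta(v)+\frac k2\log2\le\Gamma_r-\Gamma_{r-L}+\frac{V(v,a)+V(v,b)}2\le\Gamma_r-\Gamma_{r-L}+2\beta.\tag{14}$$

Now fix an input sequence $x$, with output law $P_x$. By (13), the sequence
$$F_t=\mathbb E_x\left[\log\frac{P_x(Y^t)}{T(Y^t)}+V(Y^t,x_t)\right]+\Gamma_{n-t}$$
is nonincreasing, from $F_0=\Gamma_n$ to $F_n=D(P_x\|T)$. If $x_t,\dots,x_{t+L}$ alternates between two letters, then (14) gives
$$F_{t+L}-F_t\le4\beta-\frac k2\log2 .$$
Choose $k$, depending only on $q$, so that the right side is at most $-1$. Let $\nu(x)$ be the largest number of such alternations with disjoint intervals $(t,t+L]$. Then $D(P_x\|T)\le\Gamma_n-\nu(x)$. Averaging over any input without feedback, we get
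$$\mathbb E\,\nu(X)+D(P_Y\|T)\le\Gamma_n-I(X;Y).\tag{15}$$

### C. Proof of Theorem 1

Suppose that $C=C_{\rm fb}$. For optimal inputs without feedback, both terms on the left of (15) are then $o(n)$.

Cut the output into blocks of length $b_0=2L+2$, and fix an alternating word of that length. Under $T$, each block equals this word with conditional probability at least $e^{-\beta b_0}$, whatever the past. By the chain rule, Pinsker's inequality and the Cauchy–Schwarz inequality, the expected number of such blocks under $P_Y$ is at least
$$\lfloor n/b_0\rfloor e^{-\beta b_0}-\sqrt{nD(P_Y\|T)/(2b_0)},$$
which grows linearly in $n$.

In such a block, no two consecutive outputs have the same source. The delays $t-J_t$ therefore have the form $1\cdots10\cdots0$. One of these two runs has length at least $L+1$, so the input has an alternation whose interval $(t,t+L]$ lies in the block. Hence $\mathbb E\,\nu(X)$ grows linearly, a contradiction. ∎

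## VIII. Evaluating the Constant Term

In this section, we prove Theorem 4.

### A. Window two

Clusters of size two occur exactly where consecutive delays equal $(0,1)$. Cut the delay sequence between the two entries of each such pair. The pieces are independent words $1^a0^b$ with $a,b\ge1$. Such a word has probability $2^{-a-b}$, and the mean length is $4$.

The partition $\Pi$ reveals exactly the lengths of the pieces. A piece has length $k+1$ with probability $k2^{-k-1}$, and it is then uniform over $k$ words. Dividing the mean conditional entropy of a piece by its mean length gives the formula for $\kappa_2$.

### B. Long windows

For a set $c$ of times, let $w(c)=(m-\max c+\min c)^+$ be the number of sources whose lifetimes contain $c$. For the cluster of a fixed source $i$, put
$$\lambda_m=\mathbb E[\mathbf 1\{K_i\ge1\}\log w].$$

As $m\to\infty$, $K_i$ converges in law to Poisson$(1)$. Given $K_i=k\ge1$, the ratio $w/m$ converges in law to one minus the range of $k$ uniform points in the unit interval. This limit is $1$ for $k=1$ and Beta$(2,k-1)$ otherwise, so its expected logarithm is $1-\sum_{j=1}^k1/j$.

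The event $w\le xm$ requires a draw among the first $xm$ times of the lifetime, so it has probability at most $x$. Thus $\log(w/m)$ is uniformly integrable, and
$$\lambda_m-\alpha_m\log m\to\sum_{k\ge1}\frac{e^{-1}}{k!}\Big(1-\sum_{j=1}^k\frac1j\Big)=1-\frac1e-\int_0^1\frac{1-e^{-x}}x\,dx .$$
It remains to show that $\kappa_m-\lambda_m\to2/e-1$.

*Lower bound.* Give the sources independent Poisson$(1/e)$ variables $\xi_i$. The joint cumulant of the window sums at the times in $c$ is $w(c)/e$. Summing over all partitions $\pi$ of $[1,n]$, the moment–cumulant formula and the inequality $x\le me^{x/m-1}$ give
$$\sum_\pi\prod_{c\in\pi}\frac{w(c)}e=\mathbb E\prod_{t=1}^n\sum_{i\in(t-m,t]}\xi_i\le m^ne^{-n}\,\mathbb E\,e^{\sum_i\xi_i}=m^ne^{-n/e+o(n)} .$$
Using the normalized products as a test law for $\Pi$, we obtain
$$H(\Pi)\le n(\log m-1/e-\lambda_m+\alpha_m)+o(n).$$
Hence $\kappa_m-\lambda_m\ge1/e-\alpha_m$, and the right side tends to $2/e-1$.

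*Upper bound.* Give each cluster an independent rank $\theta$, uniform on the unit interval, and reveal the sources of the clusters in order of rank, as in [9]. By the chain rule, $H(J|\Pi)$ is at most the expected sum, over clusters, of the logarithm of the number of candidate sources not yet used.

Condition on the cluster of source $i$, of size $k$, and on its rank $\theta$. Each of its other $w-1$ candidates is drawn with probability at least $\gamma=1-(1-1/m)^{m-k}$. It has therefore been used already with probability at least $\gamma\theta$. By Jensen's inequality, the expected cost of the cluster is at most
$$\log w+\log\big(1-\gamma\theta(1-1/w)\big).$$
The last term is bounded, since $\gamma\le\frac34$. Moreover, $\gamma\to\alpha:=1-1/e$ and $w\to\infty$ in probability. Therefore,
$$\limsup_{m\to\infty}(\kappa_m-\lambda_m)\le\alpha\int_0^1\log(1-\alpha\theta)\,d\theta=\frac2e-1 .\qquad∎$$

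## IX. Conclusions

Feedback increases the capacity of the Ising channel for every alphabet size, and the increase is of order $1/q$. For a window of length $m$ and sufficiently large $q/m$, the increase is of order $m/q$, and a gain of this order is available even when the feedback is delayed by $m$ steps.

The constants in our proofs are far from sharp, and the results do not give the exact feedback capacity for $q\ge9$. The leading coefficient of the gain is left open, as is its order for long windows with $q=O(m)$.
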